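\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bC}{\bar{C}}
\newcommand{\bK}{\bar{K}}
\newcommand{\bM}{\bar{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE\textbf{Sparsest Essential Information Patterns:}\\ \textbf{NP-Hardness Directly from the Definition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An information pattern lists the outputs that each input of a linear plant may use for feedback. It is feasible if it leaves no structurally fixed modes, and essential if, in addition, none of its links can be removed. Carvalho, Pequito, Aguiar, Kar and Pappas state that determining an essential pattern $\bK^*$ is NP-hard.

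We prove this theorem with $\bK^*$ understood as a \emph{sparsest} essential pattern, as in their argument and in later work. The result holds already for one input and a diagonal dynamics matrix. The proof is a short eigenvector computation showing that the hitting set problem is a special case. It uses no digraphs and no theorem on structural systems.

Some qualification of $\bK^*$ is unavoidable: an unspecified essential pattern can be found in polynomial time, so the word-for-word statement is false unless $\mathrm{P}=\mathrm{NP}$. Independently, we give a direct hardness proof under the other qualification that appears in the original argument, namely that the states form exactly two strongly connected components in closed loop.
\end{abstract}

\section{Introduction}

In a decentralized control system, each actuator hears from only some of the sensors. The choice of these links, called the information pattern, determines which modes of the plant feedback can move~\cite{wang}. When only the positions of the zeros in the plant matrices are known, one asks for a pattern that leaves no structurally fixed modes~\cite{sezer,pichai}. Carvalho et al.~\cite{carvalho} call such a pattern \emph{essential} if all of its links are needed. Their main theorem~\cite[Theorem~5]{carvalho} asserts that determining an essential pattern $\bK^*$ is NP-hard. This paper is concerned with the following question:

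\begin{itemize}
\item[\textbf{Q}] How little is needed to prove this hardness, and which requirement on $\bK^*$ causes it?
\end{itemize}

The second half of the question matters for the statement itself. In~\cite{carvalho}, the theorem is deduced from a lemma~\cite[Lemma~4]{carvalho} in which $\bK^*$ is a sparsest pattern whose closed-loop digraph has two strongly connected components (SCCs) containing states. That lemma rests on Tarjan's theorem on input-output decompositions~\cite{tarjan}. Moothedath, Chaporkar and Belur~\cite{moothedathB} read the theorem as a claim about sparsest patterns, as we do. They point out that the deduction is incomplete, since the instances used become easy once the two-SCC requirement is dropped.

Hardness for sparsest patterns is known by other routes. Pequito, Kar and Pappas~\cite{codesign} reduce from constrained input selection, which is shown to be hard in~\cite{inputsel} by means of set cover and a structural controllability criterion. The simplest earlier proof that we know of is due to Moothedath, Chaporkar and Belur~\cite[Section~3]{moothedathA}. They encode set cover in a plant whose single input drives the other states through an auxiliary state, and they verify the encoding with the graph criterion of Pichai, Sezer and \v{S}iljak~\cite{pichai}. The recent hardness results for stabilizing a numerically specified plant~\cite{lofberg,ahmadi} concern a different problem.

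Our plant is a close relative of these. It is that of~\cite{moothedathA} without the auxiliary state or, equivalently, the transpose of that of~\cite{inputsel} with one common input added. The idea of hitting the supports of eigenvectors appears in Olshevsky's work on minimal controllability~\cite{olshevsky}, and our computation is of the kind used in the Popov--Belevitch--Hautus test. The simplification is that the fixed modes of this plant can be read off from their definition. The graph criterion, which is the one substantial ingredient of the proof in~\cite{moothedathA}, is therefore not needed.

The paper makes three contributions: $(i)$ a proof that finding a sparsest essential pattern is NP-hard, using only the definitions and the NP-completeness of hitting set; $(ii)$ the observation that finding an unspecified essential pattern takes polynomial time, so that the word ``sparsest'' cannot simply be deleted unless $\mathrm{P}=\mathrm{NP}$; and $(iii)$ a hardness proof for patterns with exactly two SCCs containing states, which recovers~\cite[Lemma~4]{carvalho} without using~\cite{tarjan}.

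Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:prelim} lists the facts that we quote. The proofs are in Section~\ref{sec:main}. Section~\ref{sec:examples} works through two small instances, and Section~\ref{sec:conclusions} concludes.

\section{Problem statement}\label{sec:problem}

We study plants
\[
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
\]
with $n$ states, $p$ inputs and $m$ outputs, under the feedback $u=Ky$. For a binary matrix $\bM$, let $[\bM]$ be the set of real matrices of the same size that vanish wherever $\bM$ does. A \emph{structural system} is a triple of binary matrices $(\bA,\bB,\bC)$, and its \emph{realizations} are the triples $(A,B,C)\in[\bA]\times[\bB]\times[\bC]$. An \emph{information pattern} is a matrix $\bK\in\{0,1\}^{p\times m}$, whose non-zero entries we call \emph{links}.

The \emph{fixed modes} of a realization are the elements of
\[
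\sigma_{\bK}(A,B,C)=\bigcap_{K\in[\bK]}\sigma(A+BKC),
\]
where $\sigma$ denotes the spectrum. The pattern $\bK$ is \emph{feasible} if some realization has no fixed modes; this is what the absence of structurally fixed modes means. A feasible pattern is \emph{essential} if no proper subset of its links is feasible, and \emph{sparsest} if no feasible pattern has fewer links. Every sparsest pattern is essential, so the sparsest patterns are exactly the essential patterns with the fewest links.

\medskip
\noindent$\cP_1$: Given a structural system $(\bA,\bB,\bC)$ that admits a feasible pattern, find a sparsest essential pattern $\bK^*$.\hfill$\diamond$

\section{Preliminaries and terminology}\label{sec:prelim}

A problem is \emph{NP-hard} if some NP-complete problem can be solved in polynomial time with an oracle for it. We use two classical NP-complete problems~\cite[Problems SP8 and SP4]{garey}.

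\medskip
\noindent\emph{Hitting Set:} Given non-empty sets $S_1,\dots,S_n\subseteq\{1,\dots,m\}$ and an integer $k$, decide whether some $H\subseteq\{1,\dots,m\}$ with $|H|\le k$ meets every $S_i$.\hfill$\diamond$

\medskip
\noindent\emph{Set Splitting:} Given non-empty sets $S_1,\dots,S_q\subseteq\{1,\dots,r\}$, decide whether $\{1,\dots,r\}$ can be partitioned into two parts that both meet every $S_e$.\hfill$\diamond$

\medskip
The main theorem needs only the first of these. The remainder of this section serves the complementary results.

The \emph{closed-loop digraph} has the states, inputs and outputs as its vertices. Its edges are $x_j\to x_i$ if $\bA_{ij}=1$, $u_j\to x_i$ if $\bB_{ij}=1$, $x_j\to y_i$ if $\bC_{ij}=1$, and the \emph{feedback edges} $y_j\to u_i$ if $\bK_{ij}=1$. Its SCCs partition the states into non-empty classes, which we call the \emph{components} of $\bK$.

\begin{theorem}[\cite{pichai}]\label{thm:criterion}
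A pattern is feasible if and only if, in its closed-loop digraph,

$(a)$ the SCC of every state contains a feedback edge; and

$(b)$ some family of vertex-disjoint cycles covers all the states.\hfill$\diamond$
\end{theorem}

Both conditions can be tested in polynomial time. For $(a)$, compute the SCCs. For $(b)$, add a self-loop at every input and output, and ask for disjoint cycles covering all vertices; this is a bipartite perfect matching problem.

\section{Main results}\label{sec:main}

Lemma~\ref{lem:hit} identifies the feasible patterns of a diagonal plant, and the main theorem, Theorem~\ref{thm:main}, follows at once. Proposition~\ref{prop:greedy} and Theorem~\ref{thm:two} then deal with the other readings of~\cite[Theorem~5]{carvalho}. Neither is used in the main proof.

Given non-empty sets $S_1,\dots,S_n\subseteq\{1,\dots,m\}$, consider the single-input system
\begin{equation}\label{eq:plant}
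\bA=\I_n,\qquad \bB=(1,\dots,1)^{\top},\qquad \bC_{ji}=1\iff j\in S_i .
\end{equation}
A pattern for this system is a binary row of length $m$, that is, the indicator $\bK_H$ of a set $H\subseteq\{1,\dots,m\}$.

\begin{lemma}\label{lem:hit}
The pattern $\bK_H$ is feasible for~\eqref{eq:plant} if and only if $H$ meets every $S_i$.\hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
Suppose that $H\cap S_i=\emptyset$. For every realization and every $K\in[\bK_H]$, the $i$th entry of $KC$ is zero. Since $A$ is diagonal, the $i$th unit vector is an eigenvector of $A+BKC$ with eigenvalue $A_{ii}$. Thus $A_{ii}$ is a fixed mode.

Suppose that $H$ meets every $S_i$, and take $A=\operatorname{diag}(1,\dots,n)$, $B=\bB$ and $C=\bC$. The gain $K=0$ shows that any fixed mode is an integer $i\in\{1,\dots,n\}$. For the gain $K=\bK_H$, put $c=KC$, so that $c_i=|H\cap S_i|\neq0$. The equation $(A+Bc)z=iz$ reads
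\[
(l-i)z_l+cz=0,\qquad l=1,\dots,n .
\]
Row $i$ gives $cz=0$. The other rows then give $z_l=0$ for $l\ne i$, whence $c_iz_i=cz=0$ and $z=0$. So $i$ is not an eigenvalue for this gain, and there are no fixed modes.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Finding a sparsest essential information pattern, i.e., solving $\cP_1$, is NP-hard. This holds even for systems with one input and a diagonal dynamics matrix.\hfill$\diamond$
\end{theorem}

\begin{IEEEproof}
Given an instance of Hitting Set, write down~\eqref{eq:plant}, which takes polynomial time. By Lemma~\ref{lem:hit}, this system has a feasible pattern, and any sparsest one is the indicator of a smallest hitting set. Comparing its number of links with $k$ decides the instance.
\end{IEEEproof}

\begin{remark}
The statement in~\cite{carvalho} is phrased with conditions $(a)$ and $(b)$ in place of feasibility. In that form, too, Lemma~\ref{lem:hit} needs no appeal to Theorem~\ref{thm:criterion}. The self-loops give $(b)$. If $j\in H\cap S_i$, then $u_1\to x_i\to y_j\to u_1$ is a cycle through $x_i$ with a feedback edge, whereas if $H\cap S_i=\emptyset$, no feedback edge can be reached from $x_i$.\hfill$\diamond$
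\end{remark}

\begin{remark}\label{rem:list}
The problem statement of~\cite{carvalho} asks for the whole family of essential patterns. For~\eqref{eq:plant}, Lemma~\ref{lem:hit} identifies this family with the inclusion-minimal hitting sets, so a complete list reveals a smallest hitting set. The list can also be exponentially long: for $S_i=\{2i-1,2i\}$ it has $2^n$ members.\hfill$\diamond$
\end{remark}

Taken word for word, \cite[Theorem~5]{carvalho} asks only for some essential pattern. We do not prove that version, and the standard deletion argument for monotone properties shows why.

\begin{proposition}\label{prop:greedy}
For any structural system, one can in polynomial time find an essential pattern or determine that no pattern is feasible. Hence this task is not NP-hard unless $\mathrm{P}=\mathrm{NP}$.\hfill$\diamond$
\end{proposition}

\begin{IEEEproof}
Adding links enlarges $[\bK]$, and therefore preserves feasibility. Start from the pattern with all $pm$ links; if it is infeasible, so is every pattern. Otherwise, visit each link once, and delete it if the pattern remains feasible. This takes $pm+1$ tests of the conditions of Theorem~\ref{thm:criterion} and ends with a feasible pattern $\bK$.

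Suppose that a feasible sub-pattern $\bK'$ of $\bK$ omitted a link $\ell$ of $\bK$. When $\ell$ was visited, the current pattern without $\ell$ contained $\bK'$ and so was feasible. Then $\ell$ would have been deleted, a contradiction. Thus $\bK$ is essential.
\end{IEEEproof}

There remains the two-component requirement of~\cite[Lemma~4]{carvalho}. Part $(i)$ below shows that, for general $\bB$ and $\bC$, it causes hardness without any sparsity requirement. Parts $(ii)$ and $(iii)$ cover the two ways of reading that lemma. The result is of the same nature as Tarjan's~\cite{tarjan}; we have not compared our construction with his, and claim no priority for it. Counting sources and sinks, and chaining them cyclically, are standard devices from connectivity augmentation~\cite{eswaran} that are also used in~\cite{carvalho}.

\begin{theorem}\label{thm:two}
The following problems are NP-hard:

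$(i)$ deciding whether a structural system has an essential pattern with exactly two components;

$(ii)$ for $\bB=\bC=\I_n$, deciding whether some sparsest pattern has exactly two components;

$(iii)$ for $\bB=\bC=\I_n$, finding a pattern with the fewest links among the feasible patterns with exactly two components, or reporting that there is none.

\noindent They remain NP-hard if feasibility is replaced by condition $(a)$ alone.\hfill$\diamond$
\end{theorem}

\begin{IEEEproof}
Given an instance of Set Splitting, let $V=\{1,\dots,r\}\cup\{\alpha,\omega\}$, where $\alpha$ and $\omega$ are new symbols. The states are a \emph{source} $s_v$ and a \emph{sink} $t_v$ for each $v\in V$, and two states $f_e,g_e$ for each set $S_e$. Every state has a self-loop, so $(b)$ always holds and feasibility is equivalent to $(a)$. The other edges between states are
\begin{align*}
&s_v\to t_v,\qquad s_\alpha\to t_v,\qquad s_v\to t_\omega &&(v\in V),\\
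&s_\alpha\to f_e\to t_v,\qquad s_v\to g_e\to t_\omega &&(1\le e\le q,\ v\in S_e).
\end{align*}
For $(ii)$ and $(iii)$, every state has its own input and its own output. For $(i)$, keep only the inputs of the sources and the outputs of the sinks. In both cases a link acts as an additional edge from a state to a state, and $(a)$ says that every component contains both ends of some link.

\emph{Sparsest patterns.} By $(a)$, a feasible pattern has a link into each source and a link out of each sink, hence at least $|V|$ links. To \emph{chain} a subset of $V$, order it cyclically and link each $t_v$ to the source of the next element. Chaining all of $V$ uses $|V|$ links and gives a single component. Thus the sparsest patterns have exactly $|V|$ links, all of which go from sinks to sources. In case $(i)$, the links of every pattern go from sinks to sources. All three parts therefore follow from the next two claims.

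\emph{A splitting gives a sparsest pattern with two components.} Add $\alpha$ to one part and $\omega$ to the other, call the resulting sets $V_1$ and $V_2$, and chain each of them. Since every $S_e$ meets both parts, each of
\[
\cN_1=\{s_v,t_v: v\in V_1\}\cup\{f_1,\dots,f_q\},\qquad
\cN_2=\{s_v,t_v: v\in V_2\}\cup\{g_1,\dots,g_q\}
\]
is strongly connected and contains a link. No edge or link goes from $\cN_2$ to $\cN_1$. The pattern is thus feasible with exactly two components. It has $|V|$ links, so it is sparsest, and hence essential.

\emph{A feasible pattern with two components, whose links all go from sinks to sources, gives a splitting.} By $(a)$, each component contains a source and a sink. So $s_\alpha$ reaches both components, and both reach $t_\omega$. If $s_\alpha$ and $t_\omega$ shared a component, the two components would reach each other, which is impossible. Name the components so that $s_\alpha\in\cN_1$ and $t_\omega\in\cN_2$. Because of the edge $s_\alpha\to t_\omega$, no edge goes from $\cN_2$ to $\cN_1$.

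Fix $e$. Neither component is a single state, so the component of any state contains an in-neighbor and an out-neighbor of it other than itself. No link touches $f_e$ or $g_e$. It follows that $f_e\in\cN_1$ and that $t_v\in\cN_1$ for some $v\in S_e$. Likewise, $g_e\in\cN_2$ and $s_w\in\cN_2$ for some $w\in S_e$, and the edge $s_w\to t_w$ forces $t_w\in\cN_2$. Sorting the elements $v\in\{1,\dots,r\}$ by the component of $t_v$ therefore splits every $S_e$.
\end{IEEEproof}

\section{Illustrative examples}\label{sec:examples}

For Lemma~\ref{lem:hit}, let $S_1=\{1,2\}$ and $S_2=\{2,3\}$. The essential patterns of~\eqref{eq:plant} are $(0,1,0)$ and $(1,0,1)$. With the realization used in the proof and $K=(0,1,0)$,
\[
A+BKC=\begin{pmatrix}2&1\\1&3\end{pmatrix}.
\]
Its characteristic polynomial $\lambda^2-5\lambda+5$ vanishes at neither of the open-loop eigenvalues $1$ and $2$. If the procedure of Proposition~\ref{prop:greedy} visits the second link first, it ends at $(1,0,1)$, which is essential but not sparsest.

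For Theorem~\ref{thm:two}, let $r=2$, $q=1$ and $S_1=\{1,2\}$. Chaining $\{\alpha,1\}$ and $\{2,\omega\}$ gives a feasible pattern with two components, one containing $f_1$ and the other containing $g_1$. Chaining $\{\alpha,1,2\}$ and $\{\omega\}$ instead leaves $S_1$ unsplit. The state $g_1$ is then entered only from the first chain and leads only to the second. It forms a component without a link, and $(a)$ fails.

\section{Conclusions and further research}\label{sec:conclusions}

The search for a sparsest essential information pattern contains the hitting set problem, already for a diagonal plant with one input, and comparing two gains is enough to see this. Requiring exactly two components is a separate cause of hardness. With neither requirement, an essential pattern can be found in polynomial time.

We have not determined the cost of listing all essential patterns when time is measured against the length of the list. By Remark~\ref{rem:list}, that task includes listing the minimal hitting sets of an arbitrary family. It would be interesting to know whether general plants make it any harder.

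\end{document}
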